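# Batch Model-Free Inverse Reinforcement Learning from the Switches of a Deterministic Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based inverse reinforcement learning recovers a linear reward from a fixed batch of trajectories without a model, but it needs an expert that randomizes. We show that one deterministic expert can be enough. We assume finitely many actions and one continuous state coordinate along which the initial density and the action values are $\beta$-smooth, $\beta\ge1$. The expert's changes of action along this coordinate must satisfy a rank condition. The rest of the state is arbitrary.

Given $n$ trajectories of an expert with optimality gap $\epsilon_o$, and any behavioral clone with error $\epsilon_c$, an efficient estimator recovers the reward weights with error $O(n^{-\beta/(2\beta+1)}+\epsilon_c+\sqrt{\epsilon_o})$. This rate is minimax optimal. For optimal two-action threshold experts from a known class of log-cardinality $d$, with Lipschitz feature expectations, the worst-case minimax rate is

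$$
n^{-\frac{\beta}{2\beta+1}}+\Big(\frac{d^{2\beta+1}}{n^{3\beta}}\Big)^{\frac1{4\beta-1}}+\Big(\frac dn\Big)^{\frac{3\beta}{2\beta+1}},
$$

up to a logarithmic factor in the middle term. For $\beta>1$, this can be polynomially smaller than the error $d/n$ at which the policy itself can be learned.

## 1 Introduction

Inverse Reinforcement Learning (IRL) asks which reward explains an expert's behavior (Ng and Russell, 2000). Often the demonstrations are all that we have: there is no simulator, no model and no way to try other actions. GIRL (Pirotta and Restelli, 2016) and Σ-GIRL (Ramponi et al., 2020) address this *truly batch* setting. They estimate the Jacobian of the feature expectations with respect to the policy parameters and look for weights in its null space. Under a rank condition, Ramponi et al. (2020, Theorem 4.2) give an error bound of order $n^{-1/2}$.

These methods use the expert's random actions as experiments. An optimal agent, however, has no need to randomize. When it does not, the score function is undefined, and no state is ever observed with two different actions. In finite Markov decision processes, Lazzati et al. (2024) prove a negative result for exactly this kind of data.

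In this paper, we show that a single continuous state coordinate can remove the obstacle. At a point where the expert changes action, it is indifferent between two different futures. The expected *features* jump there, while the expected *reward* does not. The reward weights are therefore orthogonal to the jump, which can be measured from trajectories starting on the two sides. This is a regression discontinuity design (Hahn et al., 2001). The difficulty is that its boundary is the expert's unknown policy, which may be very complex. We determine what this costs.

- **A reduction from IRL to cloning** (Section 3). Under smoothness along one coordinate and a rank condition, any clone can be converted efficiently into an estimate of the reward. The bound has no explicit dependence on the dimension of the state.
- **Intentions can be learned faster than behavior** (Section 4). For optimal threshold experts from a finite class, much of the bias caused by the clone can be removed without improving the clone.
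- **Lower bounds** (Section 5). The first result is optimal up to constants. The second is optimal up to a logarithmic factor in one of its three terms.

All proofs are in Appendix A.

## 2 Preliminaries

Consider a Markov Decision Process (MDP) with finitely many actions, unknown transitions and known discount factor $\gamma\in(0,1)$. The reward is $\phi(s,a)^\top\omega^E$. The features $\phi\in\mathbb R^q$, $q\ge2$, are known and satisfy $\|\phi\|\le1$. The weights $\omega^E$ lie in the probability simplex $\Omega$. Norms are Euclidean for vectors and Frobenius for matrices.

The expert follows an unknown deterministic policy $\pi$. Let $\Psi(s,a)$ be the expectation of $(1-\gamma)\sum_t\gamma^t\phi(s_t,a_t)$ when starting from $(s,a)$ and then following $\pi$. Define

$$
\psi(s)=\Psi(s,\pi(s)),\qquad Q_a(s)=\Psi(s,a)^\top\omega^E,\qquad G(s)=\max_aQ_a(s)-Q_{\pi(s)}(s).
$$

The expert has *optimality gap* at most $\epsilon_o$ if $\mathbb E\,G(s_0)\le\epsilon_o$. This holds whenever its normalized return is within $\epsilon_o$ of the optimum. A policy $\hat\pi$ is a *clone with error at most* $\epsilon_c$ if $\mathbb P(\hat\pi(s_0)\ne\pi(s_0))\le\epsilon_c$.

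We observe independent expert trajectories. From each we keep the initial state, the first action and the normalized discounted feature sum $Y$. We only use that $\|Y\|\le1$ and $\mathbb E[Y\mid s_0]=\psi(s_0)$. The feature vector at an independent geometric time has the same properties, so finite trajectories suffice.

Fix $\beta,L\ge1$ and let $\ell=\lceil\beta\rceil-1$. The Hölder ball $\mathcal C(\beta,L)$ contains the functions on $[0,1]$ whose derivatives of order $0,\dots,\ell$ are bounded by $L$ and whose $\ell$-th derivative is $(\beta-\ell)$-Hölder with constant $L$. These functions are $L$-Lipschitz.

**Assumption 2.1.** The initial state is $s_0=(x,u)\in[0,1]\times\mathcal U$, where the *context* $u$ ranges over any measurable space. Given $u$, the coordinate $x$ has an unknown density $p(\cdot|u)\ge1/L$. The functions $p(\cdot|u)$ and $Q_a(\cdot,u)$ belong to $\mathcal C(\beta,L)$.

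No regularity in $u$ is required. The condition on $Q_a$ holds, for example, if the reward and the maps $x\mapsto\mathbb E[f(s_1)\mid x,u,a]$, $|f|\le1$, belong to $\mathcal C(\beta,L)$.

**Assumption 2.2.** For each $u$, the action $\pi(\cdot,u)$ is constant between $N(u)$ points of $(0,1)$ at which it changes, called *switches*, and $\mathbb EN(u)\le L$. At each switch $z$, the one-sided limits $\psi(z\pm,u)$ exist.

Set $\kappa_t(z,u)=1$ if another switch or an endpoint lies within distance $t$ of the switch $z$. Otherwise set $\kappa_t(z,u)=\max_\pm\sup_{0<y\le t}\|\psi(z\pm y,u)-\psi(z\pm,u)\|$. By dominated convergence,

$$
\kappa(t):=\mathbb E\sum_z\kappa_t(z,u)\longrightarrow0\qquad(t\to0).
$$

## 3 Jump-Based Inverse Reinforcement Learning

The *jump* at a switch is $\Delta(z,u)=\psi(z+,u)-\psi(z-,u)$. The learner chooses test functions $g(x,u,a,a')\in\mathbb R^k$ that are $L$-Lipschitz in $x$ and satisfy $\|g\|\le1$. They play the role of the policy parameters in GIRL. With $a,a'$ denoting the actions to the left and right of $z$, define

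$$
J=\mathbb E\sum_z p(z|u)\,g(z,u,a,a')\,\Delta(z,u)^\top,\qquad
\sigma=\min_{\|v\|=1,\ \mathbf 1^\top v=0}\|Jv\|.
$$

For an optimal expert, $\psi^\top\omega^E=\max_aQ_a$ is continuous in $x$, so $J\omega^E=0$. In that case $\sigma>0$ is equivalent to $\operatorname{rank}J=q-1$. We assume $\sigma>0$ throughout. This is the counterpart of the rank condition of Ramponi et al. (2020). Given an estimate $\hat J$, we solve the convex program of GIRL:

$$
\hat\omega\in\arg\min_{\omega\in\Omega}\|\hat J\omega\|.\tag{1}
$$

Fix bounded functions $K,H$ that vanish outside $(1/2,1)$ and satisfy

$$
\int t^jK(t)\,dt=\mathbb 1\{j=0\},\qquad \int t^jH(t)\,dt=\mathbb 1\{j=1\},\qquad 0\le j\le\lceil\beta\rceil.
$$

Suitable polynomials on $(1/2,1)$ exist because the Gram matrix of the monomials is invertible. The kernels

$$
K_h(y)=\frac{\operatorname{sign}y}{h}K\Big(\frac{|y|}h\Big),\qquad 
H_h(y)=\frac1{h^2}H\Big(\frac{|y|}h\Big),\qquad 
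D_h(y)=\frac1hK\Big(\frac yh\Big)
$$

measure a jump, a change of slope and a level, respectively.

**Algorithm 1 (Jump-IRL).** The inputs are a clone $\hat\pi$, a number $\alpha\in(0,1)$, and $n$ trajectories independent of $\hat\pi$. Set $m=\lceil\alpha^{1/\beta-1}\rceil$ and $h=m\alpha$.

1. For trajectory $i$, with initial state $(x_i,u_i)$, draw a grid of mesh $\alpha$ with an independent uniform offset. Label its points with $\hat\pi(\cdot,u_i)$.
2. Call the midpoint $z$ of a grid interval a *detection* of type $(a,a')$ if $[z-h,z+h]\subseteq[0,1]$, the $m$ labels to its left all equal $a$, and the $m$ labels to its right all equal $a'\ne a$.
3. Set $W_i=\sum_{\text{detections}}g(z,u_i,a,a')K_h(x_i-z)$.
4. Solve (1) with $\hat J=\frac1n\sum_iW_iY_i^\top$.

Only the labels within $2h$ of $x_i$ matter, so each trajectory costs $O(m)$ evaluations of the clone.

### 3.1 Theoretical Analysis

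**Theorem 3.1.** *There are $c,C>0$, depending only on $\beta$ and $L$, with the following property. Suppose that Assumptions 2.1 and 2.2 hold and that*

$$
n\ge\alpha^{-2-1/\beta},\qquad \epsilon_c\le c\sigma\alpha,\qquad \epsilon_o\le\alpha^2,\qquad h+\kappa(2h)\le c\sigma.
$$

*Then Algorithm 1 satisfies $\mathbb E\|\hat\omega-\omega^E\|\le C\alpha/\sigma$. If also $n\ge\alpha^{-2-1/\beta}\log(2/\delta)$, then $\|\hat\omega-\omega^E\|\le C\alpha/\sigma$ with probability at least $1-\delta$.*

**Bound Discussion.** The last condition holds for every sufficiently small $\alpha$. For fixed $\sigma$ and $\kappa$, the smallest admissible $\alpha$ gives the error

$$
O\big(n^{-\beta/(2\beta+1)}+\epsilon_c+\sqrt{\epsilon_o}\big).\tag{2}
$$

The clone may have any shape, including many spurious switches. If $\pi$ belongs to a finite class $\Pi$, any member consistent with $n$ separate trajectories has error at most $\log(|\Pi|/\delta)/n$ with probability $1-\delta$.

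### 3.2 Multiple Intentions

**Corollary 3.1.** *Suppose that $n_A$ agents each satisfy the high-probability hypotheses of Theorem 3.1 with confidence parameter $\delta/n_A$. Their policies and environments may differ. Suppose that distinct weight vectors are at distance at least $s$, and that $C\alpha/\sigma<s/4$ for each agent. Then, with probability at least $1-\delta$, two agents have the same weights if and only if their estimates are at distance less than $s/2$.*

## 4 Correcting the Errors of the Clone

When the policy class is large, the term $\epsilon_c$ dominates (2). We now reduce it, for threshold policies such as those of stopping and replacement problems.

**Assumption 4.1.** The actions are $0$ and $1$, and $\epsilon_o=0$. On initial states, $\pi(x,u)=\mathbb 1\{x>T(u)\}$, where $T$ belongs to a known class $\mathcal T$ of maps $\mathcal U\to[0,1]$ with $\log|\mathcal T|\le d$ and $1\le d\le n$. Each coordinate of $\Psi(\cdot,u,a)$ is $L$-Lipschitz. The function $g(x,u):=g(x,u,0,1)$ vanishes for $x\notin[1/4,3/4]$.

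Define

$$
r(n,d)=n^{-\frac{\beta}{2\beta+1}}+\Big(\frac{d^{2\beta+1}}{n^{3\beta}}\Big)^{\frac1{4\beta-1}}+\Big(\frac dn\Big)^{\frac{3\beta}{2\beta+1}}.
$$

Suppose that the true threshold lies at offset $v$ from the estimated one. The value function has a kink there, which $K_h$ mistakes for a jump. The size of this false jump is about the change of slope times

$$
\rho(v)=\int K_h(y)(y-v)_+\,dy.
$$

The slope is an arbitrary function of $u$, so it cannot be learned. It is enough, however, to learn a surrogate that has the right correlation with $\rho(T'-\hat T)$ for every plausible threshold $T'$. The observed mistakes of the clone then tell us how much to subtract.

**Algorithm 2 (Debiased Jump-IRL).** Use three independent batches of $n$ trajectories. Replace $d$ by $\max\{d,\sqrt n\}$, which changes $r=r(n,d)$ by at most a constant factor. For a large constant $C_1$, set

$$
\eta=\frac dn,\quad h=C_1\max\Big\{\eta,\frac1{nr^2}\Big\},\quad w=h^{\frac1{2\beta+1}},\quad \zeta=w^{1-\beta},\quad B=8L^3\|H\|_1.
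$$

1. Let $\mathcal V\subseteq\mathcal T$ contain the thresholds consistent with the first batch, and pick $\hat T\in\mathcal V$. Write $y_i=x_i-\hat T(u_i)$ and $\hat g(u)=g(\hat T(u),u)$.
2. For each entry $(l,j)$ of $J$, consider the family $\mathcal F=\{\pm\hat g_l\,\rho(T'-\hat T):T'\in\mathcal V\}$ of functions of $u$. Go through the second batch. At step $i$, form a distribution $\lambda_i$ on $\mathcal F$ and set
$$
\lambda_i(f)\propto \exp\Big(\zeta\sum_{i'<i}X_{i'}(f)\Big),\qquad S_i(u)=B\operatorname{sign}\sum_f\lambda_i(f)f(u),
$$
$$
X_i(f)=f(u_i)\big[H_w(y_i)Y_{ij}-S_i(u_i)D_w(y_i)\big].
$$
Let $\hat S_{lj}=\frac1n\sum_iS_i$.
3. On the third batch, with first actions $a_i$, solve (1) with
$$
\hat J_{lj}=\frac1n\sum_i\hat g_l(u_i)\Big[K_h(y_i)Y_{ij}-\hat S_{lj}(u_i)\,\rho'(y_i)\big(\mathbb 1\{y_i>0\}-a_i\big)\Big].
$$

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, Algorithm 2 satisfies*

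$$
\mathbb E\|\hat\omega-\omega^E\|\le C\,r(n,d),
$$

*where $C$ and $C_1$ depend only on $\beta,L,q,k$ and a positive lower bound on $\sigma$.*

**Bound Discussion.** The first term of $r$ dominates for $d\le n^{2\beta(\beta+2)/(2\beta+1)^2}$. In this range, not knowing the policy does not affect the rate. The last term dominates for $d\ge n^{6\beta/(8\beta+1)}$, and the middle one in between. For $\beta=1$, the rate is $n^{-1/3}+d/n$. For $\beta>1$ and $n^{(\beta+1)/(2\beta+1)}\ll d\ll n$, it is $o(d/n)$. Unlike Algorithm 1, Algorithm 2 enumerates the policy class.

## 5 Lower Bounds

**Theorem 5.1.** *For every $\beta\ge1$ there are $L_0,c>0$ such that the following holds for $L\ge L_0$. There are a state space, two actions, two features and a scalar test function $g$ with the properties below. All instances have $\gamma=1/2$, uniform $x$, $\sigma\ge1/100$ and $\kappa(t)\le Lt$, and they satisfy Assumptions 2.1 and 2.2.*

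*(a) Let $\epsilon_c,\epsilon_o\in[0,1]$. Every estimator given $n$ trajectories and a clone has, on some instance with clone error at most $\epsilon_c$ and optimality gap at most $\epsilon_o$,*

$$
\mathbb E\|\hat\omega-\omega^E\|\ge c\big(n^{-\beta/(2\beta+1)}+\epsilon_c+\sqrt{\epsilon_o}\big).
$$

*(b) For $1\le d\le n$, there is a class $\mathcal T$ with $\log|\mathcal T|\le d$ such that every estimator has, on some instance satisfying Assumption 4.1,*

$$
\mathbb E\|\hat\omega-\omega^E\|\ge c\left[n^{-\frac{\beta}{2\beta+1}}+\Big(\frac{(d/\log(2n))^{2\beta+1}}{n^{3\beta}}\Big)^{\frac1{4\beta-1}}+\Big(\frac dn\Big)^{\frac{3\beta}{2\beta+1}}\right].
$$

*(c) For $1\le d\le n$, there is a class $\mathcal T$ with $\log|\mathcal T|\le d$ such that every cloning algorithm has expected error at least $cd/n$ on some instance satisfying Assumption 4.1.*

Part (a) shows that (2) is optimal when the clone is the only prior information about the policy. In particular, the rate $n^{-1/2}$ available for stochastic experts cannot be attained here. Part (b) matches Theorem 4.1 up to the logarithm, and up to constants when $\beta=1$. Part (c) shows that the improvement in Theorem 4.1 cannot come from better cloning.

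## 6 Related Works

**Batch IRL.** The null-space formulation and program (1) are due to Pirotta and Restelli (2016). Ramponi et al. (2020) model the uncertainty of the Jacobian and cluster agents by intention. Entropy-regularized IRL has an identification theory (Cao et al., 2021) and efficient batch estimators (van der Laan et al., 2026). All of these works need a stochastic expert. For deterministic experts, Ng and Russell (2000) use a model or a simulator, and Dexter et al. (2021) sample transitions from chosen states under every action. Lazzati et al. (2024) study offline estimation of feasible reward sets in finite MDPs, mainly with a second, exploratory dataset. We are not aware of earlier minimax rates for reward recovery from the trajectories of one deterministic expert alone.

**Regression discontinuity.** That marginal decisions reveal preferences is a classical idea in economics; see, for example, Arnold et al. (2018). For a known scalar cutoff, identification is due to Hahn et al. (2001), and the rate $n^{-\beta/(2\beta+1)}$ to Porter (2003). Porter and Yu (2015) allow an unknown scalar cutoff.

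Two works are closest to ours. Narita and Yata (2021) estimate effects along the multivariate boundary of a known algorithm by evaluating it near each sample. Ghosh and Wager (2025) show that discontinuities of discounted outcomes at a known threshold are policy gradients, and interpret their ratio as a cost-benefit trade-off. Our matrix $J$ is a vector-valued relative of these estimands. What we add is the recovery of rewards when the boundary is unknown and complex, together with the optimal dependence on the clone, on the expert's suboptimality and, up to a logarithm, on the policy class.

**Techniques.** Algorithm 2 combines a first-order bias correction, as in Chernozhukov et al. (2018), with multiaccuracy (Hébert-Johnson et al., 2018). Its online step follows exponential weights (Freund and Schapire, 1997) and defensive forecasting (Vovk et al., 2005). Theorem 5.1(a) is a structure-agnostic bound in the spirit of Balakrishnan et al. (2023). Part (b) uses soft covering (Han and Verdú, 1993).

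## 7 Conclusions

Under smoothness along one coordinate and a rank condition, the switches of a deterministic expert can replace the exploration on which gradient-based IRL relies. For threshold experts, the reward can even be learned at a faster rate than the policy. Our results require finitely many actions and linear rewards, and the tuning uses bounds on the problem parameters. We leave open the logarithmic gap in Theorem 5.1(b), and whether the rate of Theorem 4.1 can be attained without enumerating the class.

## A Proofs and Derivations

The constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the parameters allowed by the theorem being proved. We omit $u$ when it is fixed.

### A.1 Proofs of Section 3

**Lemma A.1.** *If $\|\bar J-J\|\le\sigma/2$, then every solution of (1) satisfies*

$$
\|\hat\omega-\omega^E\|\le\frac4\sigma\big(\|\bar J\omega^E\|+\|\hat J-\bar J\|\big).
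$$

*Proof.* The coordinates of $\hat\omega-\omega^E$ sum to zero, so

$$
\tfrac\sigma2\|\hat\omega-\omega^E\|\le\|\bar J(\hat\omega-\omega^E)\|\le\|\bar J\hat\omega\|+\|\bar J\omega^E\|.
$$

Points of $\Omega$ have norm at most one, and $\|\hat J\hat\omega\|\le\|\hat J\omega^E\|$. Hence $\|\bar J\hat\omega\|\le\|\bar J\omega^E\|+2\|\hat J-\bar J\|$. ∎

**Lemma A.2.** *Let $f_\pm\in\mathcal C(\beta,C)$ and $[z-h,z+h]\subseteq[0,1]$. Suppose that $f(x)=f_\pm(x)$ whenever $h/2<\pm(x-z)<h$. Then*

$$
\begin{aligned}
\textstyle\int K_h(x-z)f(x)\,dx&=f_+(z)-f_-(z)+O(h^\beta),\\
\textstyle\int H_h(x-z)f(x)\,dx&=f_+'(z)-f_-'(z)+O(h^{\beta-1}),\\
\textstyle\int D_h(x-z)f(x)\,dx&=f_+(z)+O(h^\beta),
\end{aligned}
$$

*where the derivatives are read as zero if $\beta=1$.*

*Proof.* Expand $f_\pm$ at $z$ to order $\ell$, with remainder $O(h^\beta)$, and use the moment conditions on $K$ and $H$. ∎

For the rest of this subsection, we work under the hypotheses of Theorem 3.1. We have $\alpha\le\alpha^{1/\beta}\le h\le2\alpha^{1/\beta}$ and $\sigma\le\|J\|\le2L^2$.

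Fix a context and a grid. Almost surely, no grid point is a switch. Let $R$ count the grid points at which $\hat\pi\ne\pi$, let $R'$ count those at which $G>\alpha$, and let $M$ count the detections. The *window* of a detection $z$ is $(z-h,z+h)$.

**Lemma A.3.** *We have $\mathbb ER\le L\epsilon_c/\alpha$ and $\mathbb E[R+R'+M]\le C$. Every point lies in at most two windows. Moreover, $\|W_i\|\le C/h$ and $\mathbb E\|W_i\|^2\le C/h$.*

*Proof.* The expected number of grid points in a set is its Lebesgue measure divided by $\alpha$. Since $p\ge1/L$, this gives the bound on $\mathbb ER$. With Markov's inequality, it also gives $\mathbb ER'\le L\epsilon_o/\alpha^2\le L$.

The grid interval of a detection contains a switch or has a wrongly labeled endpoint. Thus $M\le N+2R$. Distinct detections are at least $h$ apart, so at most two windows overlap and $\|W_i\|\le C/h$. Finally,

$$
\mathbb E\|W_i\|^2\le2L\,\mathbb E[M]\int K_h^2\le C/h.\qquad∎
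$$

**Lemma A.4.** $\|\mathbb E[\hat J]\omega^E\|\le C\alpha$.

*Proof.* Let $V=\max_aQ_a$, which is $L$-Lipschitz in $x$. Since $\psi^\top\omega^E=V-G$,

$$
\mathbb E[\hat J]\omega^E=\mathbb E\sum_{\text{detections}}g(z,u,a,a')I(z)-\mathbb E[W_1G(x_1,u_1)],
\qquad I(z)=\int K_h(x-z)p(x)V(x)\,dx.
$$

The last expectation has norm at most $C\epsilon_o/h\le C\alpha$.

Call a grid point *bad* if it is counted by $R$ or $R'$, and *good* otherwise. Fix a detection of type $(a,a')$ whose window contains $\nu$ bad points. We claim that

$$
|I(z)|\le C(1+\nu)\alpha.\tag{3}
$$

Suppose that $\nu\ge m$. Since $\int K_h=0$ and $pV$ is Lipschitz, $|I(z)|\le Ch\le C\nu\alpha$.

Suppose that $\nu<m$. Every point of $[z-h,z]$ is within $(\nu+1)\alpha$ of a good grid point in that half-window. At such a point, $\pi=a$ and $V-Q_a=G\le\alpha$. By Lipschitz continuity,

$$
0\le V-Q_a\le C(1+\nu)\alpha\quad\text{on }[z-h,z].
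$$

The same holds for $V-Q_{a'}$ on $[z,z+h]$. In particular, $|Q_{a'}(z)-Q_a(z)|\le C(1+\nu)\alpha$. Replace $V$ by $Q_a$ on the left and by $Q_{a'}$ on the right. Lemma A.2 gives

$$
I(z)=p(z)\big(Q_{a'}(z)-Q_a(z)\big)+O\big(h^\beta+(1+\nu)\alpha\big).
$$

This proves (3), because $h^\beta\le2^\beta\alpha$.

Summing (3) over the detections gives at most $C\alpha(M+2R+2R')$. Lemma A.3 concludes the proof. ∎

**Lemma A.5.** $\|\mathbb E\hat J-J\|\le C\big(h+\kappa(2h)+\epsilon_c/\alpha\big)$.

*Proof.* Call a switch *crowded* if another switch or an endpoint lies within $2h$ of it. Call it *clean* if it is not crowded and no wrong label lies within $2h$ of it. A wrong label is within $2h$ of at most two uncrowded switches. So at most $\sum_z\kappa_{2h}(z)+2R$ switches are not clean.

A clean switch $z^*$ produces a detection $z$ of the same type in its grid interval, with $|z-z^*|\le\alpha/2\le h/2$. The kernel $K_h$ vanishes on $[-h/2,h/2]$, so its two halves fall on the correct sides of $z^*$. Therefore

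$$
g(z)\int K_h(x-z)p(x)\psi(x)^\top dx=p(z^*)g(z^*)\Delta(z^*)^\top+O\big(h+\kappa_{2h}(z^*)\big).
$$

The grid interval of any other detection has a wrongly labeled endpoint or contains a switch that is not clean. Each detection and each switch contributes a matrix of norm $O(1)$. The total discrepancy is thus at most $C\big(hN+\sum_z\kappa_{2h}(z)+R\big)$. Take expectations. ∎

**Proof of Theorem 3.1.** For small $c$, Lemma A.5 allows us to apply Lemma A.1 with $\bar J=\mathbb E\hat J$. Lemma A.3 gives $\mathbb E\|\hat J-\bar J\|\le C/\sqrt{nh}\le C\alpha$. Together with Lemma A.4, this proves the first claim.

For the second, we use Bernstein's inequality in Hilbert spaces (Pinelis, 1994). If $Z_i$ are i.i.d. with $\|Z_i\|\le b$ and $\mathbb E\|Z_i\|^2\le v$, then, with probability at least $1-\delta$,

$$
\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|\le C\Big(\sqrt{\frac{v\log(2/\delta)}n}+\frac{b\log(2/\delta)}n\Big)
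$$

for an absolute constant $C$. Take $Z_i=W_iY_i^\top$ and $b=v=C/h$, and note that $\log(2/\delta)/(nh)\le\alpha^2$. ∎

**Proof of Corollary 3.1.** By a union bound, every estimate is at distance less than $s/4$ from its target. The claim follows from the triangle inequality. ∎

### A.2 Proofs of Section 4

The definition of $r$ gives

$$
(nr^2)^{-\beta}\le r,\qquad \eta\,(nr^2)^{-\frac{\beta-1}{2\beta+1}}\le r,\qquad \eta^\beta\le\eta^{\frac{3\beta}{2\beta+1}}\le r.
$$

Consequently,

$$
h^\beta+(nh)^{-1/2}+\eta w^{\beta-1}\le Cr.\tag{4}
$$

We may assume that $w$ is smaller than any fixed constant. Otherwise, (4) bounds $r$ away from zero and every output in $\Omega$ satisfies the theorem. In particular, $2h\le w\le1/4$.

A threshold with classification error above $2\eta$ is consistent with the first batch with probability at most $e^{-2d}$. Since $p\ge1/L$, outside an event of probability $e^{-d}\le e^{-\sqrt n}\le r$ we have

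$$
\mathbb E_u|T'(u)-\hat T(u)|\le4L\eta\qquad\text{for all }T'\in\mathcal V.\tag{5}
$$

The exceptional event contributes $O(r)$ to the risk. We condition from now on on a first batch satisfying (5). Note that $T\in\mathcal V$.

For a context $u$, write $z=\hat T(u)$, $v=T(u)-z$ and $y=x-z$. Only contexts with $z\in[1/4,3/4]$ enter the estimator. For these, define

$$
s_j(u)=\mathbb E[H_w(y)Y_j\mid u],\qquad \bar p(u)=\mathbb E[D_w(y)\mid u].
$$

By Lemma A.2, $\bar p=p(z)+O(w^\beta)\ge1/(2L)$. The moment conditions on $K$ give $\rho(0)=0$, and $\rho(v)=\rho'(v)=0$ for $|v|\ge h$. Also, $\rho'(v)=-\int_v^\infty K_h$ is bounded. Hence

$$
|\rho(v)|\le C\min\{|v|,h\}.\tag{6}
$$

**Lemma A.6.** *For almost every context with $z\in[1/4,3/4]$,*

$$
\mathbb E[K_h(y)Y^\top\omega^E\mid u]=\rho(v)\sum_j\omega_j^Es_j(u)+O\big(h^\beta+w^{\beta-1}|v|\big),\tag{7}
$$

$$
\mathbb E\big[\rho'(y)(\mathbb 1\{y>0\}-a)\mid u\big]=\rho(v)\bar p(u)+O(w^\beta|v|).\tag{8}
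$$

*Proof.* Let $\Lambda=p\,(Q_1-Q_0)\in\mathcal C(\beta,C)$. Then

$$
p\,\psi^\top\omega^E=pQ_0+\mathbb 1\{y>v\}\Lambda.
$$

If $|v|\ge h$, the action is constant on the window. The left side of (7) is then $O(h^\beta)$ by Lemma A.2, and $\rho(v)=0$.

Let $|v|<h$. Optimality and continuity give $\Lambda(z+v)=0$. Put $S=\Lambda'(z)$ if $\beta>1$, and $S=0$ if $\beta=1$. Since $|v|<w/2$, Lemma A.2 gives

$$
\sum_j\omega_j^Es_j=S+O(w^{\beta-1}).\tag{9}
$$

With oriented integrals, the same lemma and the definition of $\rho$ give

$$
\mathbb E[K_h(y)Y^\top\omega^E\mid u]=\Lambda(z)-\int_0^vK_h(y)\Lambda(z+y)\,dy+O(h^\beta),
$$

$$
S\rho(v)=-Sv-\int_0^vK_h(y)\,S(y-v)\,dy.
$$

For $y$ between $0$ and $v$,

$$
|\Lambda(z+y)-S(y-v)|\le C|v|h^{\min\{\beta-1,1\}}\le C|v|w^{\beta-1}.
$$

Subtracting the two identities, and using (6) and (9), proves (7).

The left side of (8) equals $\int_0^v\rho'(y)p(z+y)\,dy=p(z)\rho(v)+O(h|v|)$. Now use $\bar p=p(z)+O(w^\beta)$, (6) and $h\le w^\beta$. ∎

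**Lemma A.7.** *Let $\mu_{lj}=\mathbb E_u\big[\hat g_l\,\rho(v)\,(s_j-\hat S_{lj}\bar p)\big]$. With expectation over the second batch, $\mathbb E|\mu_{lj}|\le C\eta w^{\beta-1}$.*

*Proof.* Let $\mathbb E_i$ denote expectation given the steps before $i$. By (5) and (6), each $f\in\mathcal F$ satisfies $|f|\le Ch$ and $\mathbb E_uf^2\le Ch\eta$. Since $h=w^{2\beta+1}$,

$$
\zeta|X_i(f)|\le C\zeta h/w^2=Cw^\beta\le1,\qquad 
\mathbb E_iX_i(f)^2\le Ch\eta/w^3=C\eta w^{2\beta-2}.\tag{10}
$$

If $|v|\le w/2$, then $p\psi_j$ is $2L^2$-Lipschitz on each half of the support of $H_w$. As $\int H=0$, this gives $|s_j|\le4L^2\|H\|_1\le B\bar p$. In all cases, $|s_j|\le C/w$. Put $\bar f_i=\sum_f\lambda_i(f)f$. The choice of $S_i$, Markov's inequality and (5) yield

$$
\mathbb E_i\sum_f\lambda_i(f)X_i(f)=\mathbb E_u\big[\bar f_is_j-B|\bar f_i|\bar p\big]
\le\frac{Ch}{w}\,\mathbb P(|v|>w/2)\le\frac{Ch\eta}{w^2}\le C\eta w^{\beta-1}.\tag{11}
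$$

For every $f^*\in\mathcal F$, telescoping the normalizing constants of the $\lambda_i$ gives

$$
|\mathcal F|^{-1}e^{\zeta\sum_iX_i(f^*)}\le\prod_i\sum_f\lambda_i(f)e^{\zeta X_i(f)}.
$$

We have $e^t\le1+t+t^2$ for $|t|\le1$, and $\log|\mathcal F|\le2d$. Moreover, $\mathcal F$ is closed under negation. It follows that

$$
\Big|\sum_iX_i(f^*)\Big|\le\frac{2d}\zeta+\sum_{i,f}\lambda_i(f)X_i(f)+\zeta\sum_{i,f}\lambda_i(f)X_i(f)^2.
$$

By (10) and (11), the right side has expectation at most $Cn\eta w^{\beta-1}$.

Take $f^*=\hat g_l\,\rho(T-\hat T)$, so that $\mu_{lj}=\frac1n\sum_i\mathbb E_iX_i(f^*)$. This differs from $\frac1n\sum_iX_i(f^*)$ by an average of martingale differences. By (10), that average has expected absolute value at most $Cw^{\beta-1}\sqrt{\eta/n}\le C\eta w^{\beta-1}$. ∎

**Proof of Theorem 4.1.** Let $\bar J$ be the expectation of $\hat J$ given the first two batches. We first compare it with $J=\mathbb E[p(T|u)g(T,u)\Delta(T,u)^\top]$.

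For a context with $|v|\le h/2$, Lipschitz continuity shows that the $K_h$ term differs from the integrand of $J$ by $O(h)$. Every other context contributes $O(1)$, and these contexts have probability $O(\eta/h)$. The correction term has expectation $O(\eta)$, by (5), (6) and (8). Thus

$$
\|\bar J-J\|\le C(h+\eta/h),
$$

where this $C$ does not depend on $C_1$. For large $C_1$ and small $w$, the right side is at most $\sigma/2$.

Next, Lemma A.6, inequality (5) and $|\hat S_{lj}|\le B$ give

$$
(\bar J\omega^E)_l=\sum_j\omega_j^E\mu_{lj}+O\big(h^\beta+\eta w^{\beta-1}\big).
$$

By Lemma A.7, $\mathbb E\|\bar J\omega^E\|\le C(h^\beta+\eta w^{\beta-1})$. Each summand of $\hat J_{lj}$ has conditional second moment $O(1/h)$, so $\mathbb E\|\hat J-\bar J\|\le C/\sqrt{nh}$. Lemma A.1 and (4) complete the proof. ∎

### A.3 Proofs of Section 5

**The environments.** Let $\mathcal U=\mathbb N\times[0,1)$, and let $x$ be uniform and independent of $u$. Initial states have zero features. There are three absorbing states, with features $(1,0)$, $(0,1)$ and $(0,0)$. Action $0$ reaches each with probability $1/3$. Given a function $F(x,u)$ with $|F|\le2$, action $1$ reaches them with probabilities

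$$
\frac13+\frac{F+1}{24},\qquad\frac13+\frac{F-1}{24},\qquad\frac13-\frac F{12}.
$$

All of these are at least $1/6$. The expert plays $\mathbb 1\{x>T(u)\}$ at the start, and $0$ afterwards. We allow real thresholds, since clipping them to $[0,1]$ almost surely leaves the actions unchanged. A trajectory amounts to $(u,x,a,o)$, where $o$ is the absorbing state reached.

With $\gamma=1/2$ and $\omega_t=\big(\frac{1+t}2,\frac{1-t}2\big)$,

$$
\Psi(\cdot,1)-\Psi(\cdot,0)=\frac{(F+1,\,F-1)}{48},\qquad Q_1-Q_0=\frac{F+t}{48}.\tag{12}
$$

Let $g$ be the piecewise linear function of $x$ that equals $1$ on $[3/8,5/8]$ and $0$ outside $[1/4,3/4]$. By (12), $\sigma=\frac{\sqrt2}{48}\mathbb Eg(T)$.

In every instance below, $\mathbb P(|T-1/2|\le1/8)\ge1/2$, and outside $[1/4,3/4]$ the law of $T$ has a density bounded by $2$. The first property gives $\sigma\ge1/100$. The second, with the Lipschitz continuity of $F$, gives $\kappa(t)\le Ct$.

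We use Le Cam's bound. Suppose that a mixture of instances with weights $\omega_0$ and a mixture with weights $\omega_t$ give data laws within total variation $1/2$. Then every estimator has worst-case expected error at least $ct$.

Fix a smooth $b:\mathbb R\to[0,1]$, supported on $[-1,1]$, with $b(0)=1$. For $w\in(0,1]$, let $\chi(y)=y\,b(y/w)$. Given $t\geq0$ and a function $s$, define

$$
F_0(x,T)=\tanh(x-T),\qquad F_1(x,T)=F_0(x,T)+t\big[s(T)\chi(x-T)-\chi'(x-T)\big].\tag{13}
$$

Hypothesis $0$ uses $(F_0,\omega_0)$, and hypothesis $1$ uses $(F_1,\omega_t)$.

**Lemma A.8.** *There is $c_*>0$ such that the following holds if $t\le c_*w^\beta$ and $t|s|\le c_*w^{\beta-1}$. Under both hypotheses, $|F_i|\le2$, $F_i(\cdot,T)\in\mathcal C(\beta,C)$, and the expert is optimal. Moreover, $\int(F_1-F_0)^2dx\le Cc_*^2w^{2\beta+1}$. The same holds for any smaller $c_*$.*

*Proof.* The Hölder norms of $\chi$ and $\chi'$ are $O(w^{1-\beta})$ and $O(w^{-\beta})$. The difference $F_1-F_0$ has size $O(c_*w^\beta)$ and is supported on an interval of length $2w$. This gives all the claims except optimality.

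Write $y=x-T$. We have $|\chi(y)|\le\min\{|y|,1\}$ and $|1-\chi'(y)|\le Cw^{-1}\min\{|y|,1\}$. Hence

$$
|F_1+t-\tanh y|\le Cc_*\min\{|y|,1\}.
$$

Since $|\tanh y|\ge\frac12\min\{|y|,1\}$, for small $c_*$ the sign of $F_1+t$ is the sign of $y$. Optimality follows from (12). ∎

**Random thresholds.** Let $0<\theta\le1$, $0<\lambda\le1/16$ and $\lambda\le w\le1$. Let $f$ be the logistic density with center $1/2$ and scale $\lambda$. Let $\mathsf P$ be the law that draws from $f$ with probability $\theta$, and returns $1/2$ otherwise.

If $\theta=1$, put $\tilde f=f$. If $\theta<1$, let $\tilde f$ be a smooth density supported on $[1/2,1/2+\lambda]$ with $|\tilde f'|\le C/\lambda^2$. In (13), take

$$
s=\frac{\tilde f'}{\theta f},\qquad t=c_0\,\theta\lambda w^{\beta-1}.\tag{14}
$$

Then $s(1/2)=0$ and $|s|\le C/(\theta\lambda)$, so Lemma A.8 applies for small $c_0$.

Let $u=(j,v)$ be uniform on $\{1,\dots,100n^2\}\times[0,1)$. Choose a map $\Theta$ that sends the uniform law on $[0,1)$ to $\mathsf P$. For a vector $\xi=(\xi_j)$, set

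$$
T_\xi(j,v)=\Theta(v+\xi_j\bmod1).
$$

For every fixed $\xi$, the threshold $T_\xi(u)$ has law $\mathsf P$, which has the two properties required above. Let $P_{i,\xi}$ be the law of $n$ trajectories under hypothesis $i$. Let $\bar P_i$ be its average over independent uniform $\xi_j$.

**Lemma A.9.** *For small $c_0$, we have $\mathrm{TV}(\bar P_0,\bar P_1)\le1/4$ if $\theta=1$, or if $nt^2\lambda\le c_0^2$.*

*Proof.* With probability at least $99/100$, the sampled indices $j$ are distinct. Given such contexts, the thresholds are independent with law $\mathsf P$. The triples $(x,a,o)$ are then i.i.d., with a density $q_i$ that does not depend on the contexts.

The densities $q_0$ and $q_1$ agree at $a=0$. At $a=1$, we have $q_0\ge\mathsf P(T<x)/6$ and $|q_1-q_0|\le|E(x)|$, where

$$
E(x)=\mathbb E_{T\sim\mathsf P}\big[\mathbb 1\{T<x\}(F_1-F_0)(x,T)\big].
$$

Let $\Gamma(y)=\mathbb 1\{y>0\}\chi'(y)$. Since $\chi(0)=0$, integration by parts gives

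$$
\int_{-\infty}^x\tilde f'(T)\chi(x-T)\,dT=\int\tilde f(T)\Gamma(x-T)\,dT.
$$

With independent $\tilde T\sim\tilde f$ and $T\sim\mathsf P$, it follows that

$$
E(x)=t\,\mathbb E\big[\Gamma(x-\tilde T)-\Gamma(x-T)\big].
$$

If $\theta=1$, then $E=0$, and the claim follows.

Let $\theta<1$. The supremum of $|\Gamma|$ and the total variation of $\Gamma$ are bounded independently of $w$. Therefore

$$
\int E^2\le Ct^2\,\mathbb E|\tilde T-T|\le Ct^2\lambda.
$$

For $x>1/2$, we have $\mathsf P(T<x)\ge1/2$. For $x<1/2$, we have $\Gamma(x-\tilde T)=0$, so $|E(x)|\le Ct\,\mathsf P(T<x)$. Bounding relative entropy by the chi-squared divergence, we obtain

$$
\mathrm{KL}(q_1\|q_0)\le C\int_0^1\frac{E(x)^2}{\mathsf P(T<x)}\,dx\le Ct^2\lambda+Ct^2\int_0^{1/2}\mathsf P(T<x)\,dx\le Ct^2\lambda.
$$

Tensorization and Pinsker's inequality conclude the proof. ∎

The mixtures $\bar P_i$ involve infinitely many policies. The next lemma replaces them by a finite class.

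**Lemma A.10.** *There is $c_2>0$ with the following property. Suppose that $d\ge100$, $w^{2\beta+1}=\lambda$ and $n\theta\lambda\log(e/\theta)\le c_2d$. Then there are $\xi^1,\dots,\xi^N$, with $N=\lfloor e^d\rfloor$, such that*

$$
\sum_{i=0}^1\mathrm{TV}\Big(\frac1N\sum_{l=1}^NP_{i,\xi^l},\ \bar P_i\Big)\le\frac1{10}.
$$

*Proof.* Fix a hypothesis $i$. The trajectories are i.i.d. given $\xi$. So the mutual information $I$ between $\xi$ and the data satisfies

$$
I\le n\,I(T;a\mid x)+n\,I(T;o\mid x,a),\qquad T\sim\mathsf P.
$$

Given $x$, the less likely action has probability at most $\theta e^{-|x-1/2|/\lambda}$. The binary entropy of a probability $y$ is at most $y\log(e/y)$, which increases on $[0,1]$. Integrating over $x$ gives $I(T;a\mid x)\le C\theta\lambda\log(e/\theta)$.

For the second term, compare the law of $o$ with its law at threshold $1/2$. By Lemma A.8,

$$
I(T;o\mid x,a)\le C\,\mathbb E\big(F_i(x,T)-F_i(x,1/2)\big)^2\le C\theta(\lambda^2+w^{2\beta+1}).
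$$

Thus $I\le d/100$ for small $c_2$.

Let $Z_\xi=dP_{i,\xi}/d\bar P_i$. Under the joint law of $\xi$ and the data, $\mathbb E\log Z_\xi=I$ and $\mathbb E(\log Z_\xi)_-\le1$. Hence

$$
\mathbb P(Z_\xi>e^{d/2})\le2(I+1)/d\le0.04.
$$

Draw $\xi^1,\dots,\xi^N$ independently, and split each $Z_{\xi^l}$ according to whether it exceeds $e^{d/2}$. Use the triangle inequality for the large parts, and the variance bound $e^{d/2}/N$ for the average of the small parts. This gives

$$
\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_lP_{i,\xi^l},\bar P_i\Big)\le\mathbb P(Z_\xi>e^{d/2})+\frac12\sqrt{e^{d/2}/N}\le0.05.
$$

Summing over $i$ shows that some draw satisfies the claim. ∎

**Proof of Theorem 5.1.** In (a) and (b), it suffices to obtain each of the three terms separately.

*The term $n^{-\beta/(2\beta+1)}$ in (a) and (b).* Take $T\equiv1/2$, an exact clone, $s=0$, $w=n^{-1/(2\beta+1)}$ and $t=c_*w^\beta$. By Lemma A.8, the relative entropy between the two data laws is at most $Cnc_*^2w^{2\beta+1}=Cc_*^2$. For small $c_*$, Pinsker's inequality and Le Cam's bound apply.

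*The term $\sqrt{\epsilon_o}$ in (a).* Take $T\equiv1/2$ and $F=\tanh(x-1/2)$, with either $\omega_0$ or $\omega_t$, where $t=\sqrt{\epsilon_o}$. The two data laws coincide. Under $\omega_t$, the gap $G$ is at most $t/48$ and vanishes outside an interval of length $2t$. Thus $\mathbb EG\le\epsilon_o$.

*The term $\epsilon_c$ in (a).* Use (14) with $\theta=w=1$ and $\lambda=\epsilon_c/16$. The clone $\mathbb 1\{x>1/2\}$ has error at most $\mathbb E|T-1/2|\le2\lambda$ on every instance. Lemma A.9 and Le Cam's bound give an error of order $t\asymp\epsilon_c$.

For the remaining terms of (b), we may assume $d\ge100$, since otherwise they are $O(n^{-\beta/(2\beta+1)})$. Whenever Lemmas A.9 and A.10 both apply, take $\mathcal T=\{T_{\xi^1},\dots,T_{\xi^N}\}$, clipped to $[0,1]$. The two mixtures over this class are within total variation $1/2$, so the risk is at least $ct$. Below, $c_1$ is a small constant and $w=\lambda^{1/(2\beta+1)}$.

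*The last term in (b).* Take $\theta=1$ and $\lambda=c_1d/n$. Both lemmas apply, and $t=c_0\lambda^{3\beta/(2\beta+1)}$.

*The middle term in (b).* Put

$$
\eta'=\frac{c_1d}{n\log(2n)},\qquad \lambda=(n\eta'^2)^{-\frac{2\beta+1}{4\beta-1}}.
$$

The desired term has order $\eta'w^{\beta-1}=(n\lambda)^{-1/2}$. If $\lambda>1/16$, it is dominated by the first term. If $\lambda\le\eta'$, it is dominated by the last term.

Otherwise, take $\theta=\eta'/\lambda\in[\eta',1)$. Then $t=c_0\eta'w^{\beta-1}$ and $nt^2\lambda=c_0^2$. Moreover,

$$
n\theta\lambda\log(e/\theta)\le n\eta'\log(e/\eta')\le Cc_1\log(1/c_1)\,d\le c_2d.
$$

Both lemmas apply, which completes (b).

*Part (c).* Use $\lfloor d\rfloor$ equally likely contexts, with weights $\omega_0$ and $F=\tanh(x-T)$. Let $\mathcal T$ contain all assignments of the thresholds $1/2\pm\lambda$ to these contexts, where $\lambda=c_1d/n$. Then $\log|\mathcal T|\le d$.

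Changing one threshold changes the law of a trajectory by $O(\lambda/d)$ in total variation. For small $c_1$, it therefore changes the law of the data by at most $1/2$. In that context, the errors of any clone against the two thresholds sum to at least $2\lambda$. Its expected error there, averaged over the two thresholds, is thus at least $\lambda/2$. Averaging over contexts and assignments proves the claim. ∎
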